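# On the Value of Learning without Experimenting in Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $M$ Bernoulli projects with unknown parameters, each of which has been tried $N$ times. The value of learning is what an optimal decision maker gains over one who ignores all further outcomes, averaged over the first $N$ trials. We ask how much of it is obtained by the myopic decision maker, who keeps updating but always selects the project with the highest estimate.

For independent parameters with an arbitrary common prior, we prove that the myopic decision maker obtains at least a positive share that depends on $M$ only. This holds for every $N$ and every discount sequence. For priors with a continuous density we find the sharp constant as $N$ grows large, provided the effective horizon is at least of order $N$. The share is then asymptotically at least $2/\pi$ for every $M$, and it tends to $2/\pi$ when the horizon is much longer than $N$. In this last regime, with two projects, revealing one of the parameters makes the myopic decision maker worse off.

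**Keywords:** Bandit problem, Bayesian adaptive control, certainty equivalence, myopic policy, value of information.

## 1 Introduction

The simplest way to control a system with unknown parameters is to act as if the current estimates were correct. This is the certainty equivalence principle of adaptive control [12]. In a bandit problem it leads to the myopic policy, which always selects the project with the highest expected direct reward.

A myopic decision maker does learn, since every selection produces an outcome. However, he never gives up any reward in order to learn. The value of learning therefore has a part that comes for free and a part that requires deliberate experiments. The size of the second part determines whether it is worthwhile to solve the dynamic program at all.

Gittins and Wang [10] measure learning by a component of the allocation index, and Berry and Kertz [4] bound the worth of perfect information. Bhulai and Koole [5] enclose the optimal reward between two extremes: after $N$ trials of a project, either learning stops or its parameter is revealed. They show that the normalized distance between the extremes is $O(N^{-1/3})$, uniformly in the discount factor. Their bound concerns the whole value of learning and does not separate its two parts.

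The myopic policy is optimal for a special two-point prior [9], but not in general [7]. Certainty equivalence can settle on a wrong action forever [6]. For bandits, Slivkins [14, Chapter 11] and Banihashem et al. [2] bound the probability of such failures, in the latter case also after an initial sample. Bayati et al. [3] and Jedor et al. [11] give positive results when there are many projects, and Zhou et al. [17] study greedy rules for finite horizons. We know of no earlier result that guarantees the myopic policy a fixed share of the value of learning, or that identifies this share.

In this paper we locate the myopic policy between the two extremes of [5]. There are two main results.

* For independent parameters with any common prior, the myopic policy obtains at least a share $(10M)^{-6}$ of the value of learning, for every $N$ and at every epoch (Theorem 3.5). The constant is crude. The point is that no prior, sample size or horizon can make the share small.
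* For priors with a continuous density, large $N$ and a horizon at least of order $N$, we determine the myopic reward to first order. Its share is asymptotically at least $2/\pi$, and this constant is attained for long horizons (Theorem 4.5).

The second result has a simple explanation. A decision maker who stops learning ranks the projects with normal errors $Z_i$. In the long run the myopic decision maker ranks them with errors $-|Z_i|$, whose variance is $1-2/\pi$.

## 2 Problem formulation

There are $M\ge2$ projects with success probabilities $\theta_1,\dots,\theta_M$. Given these parameters, each project carries its own independent sequence of Bernoulli outcomes, and a selection of the project uncovers the next one. Let $S_i(n)$ be the number of successes among the first $n$ outcomes of project $i$.

The first $N$ outcomes of every project are known at the start. At each epoch $t=0,1,\dots$ a policy $\pi$ selects a project $A_t$. Its expected reward at epoch $t$ and its normalized discounted reward are

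$$u_t^\pi=\mathbb E\,\theta_{A_t},\qquad R^\pi=(1-\lambda)\sum_{t=0}^\infty\lambda^t u_t^\pi ,$$

where $\lambda\in(0,1)$. Discounting thus starts after the initial sample, and the expectation includes that sample. We compare the optimal reward with the reward of a decision maker who stops learning and that of one who has full information:

$$R=\sup_\pi R^\pi,\qquad \underline R=\sup_\pi u_0^\pi,\qquad \overline R=\mathbb E\max_i\theta_i .$$

Clearly $\underline R\le R\le\overline R$. We call $R-\underline R$ the *value of learning*.

Until Section 4 the parameters are independent with a common prior on $[0,1]$. Let $m(n,s)$ be the posterior mean after $s$ successes in $n$ trials, and put $m_i(n)=m(n,S_i(n))$. This is a martingale in $n$. The *myopic policy* selects the project with the highest current posterior mean, and the one with the lowest number in case of a tie. Its rewards are denoted by $\hat u_t$ and $\hat R$.

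Define $v(n)=\mathbb E\max_i m_i(n)$. At epoch $t$ no policy has seen more than $N+t$ outcomes of any project. Hence

$$\underline R=v(N),\qquad u_t^\pi\le v(N+t).\tag{1}$$

Unless stated otherwise, the prior gives positive mass to $(0,1)$, so that all finite sequences of outcomes are possible. We use four standard monotonicity properties.

**(P1)** The function $m(n,s)$ is non-decreasing in $s$, because the likelihood ratio is monotone.

**(P2)** The count processes started from $S(N)=s$ and from $S(N)=s'\ge s$ can be coupled so that they stay ordered. Indeed, their steps are $0$ or $1$, and they can be made to move together once they meet.

**(P3)** Given $S_i(N)$, an increasing and a decreasing function of the later outcomes of project $i$ have non-positive covariance. This holds given $\theta_i$, because independent variables are associated [8]. Moreover, the two expectations given $\theta_i$ are monotone in $\theta_i$ in opposite directions.

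**(P4)** Fix $t$. Let $F_s$ be the distribution function of $m_i(N+t)$ given $S_i(N)=s$, and let $\bar F_s=1-F_s$. For $s\le s'$ we have $F_{s'}\le F_s$. Furthermore, $F_{s'}/F_s$ is non-decreasing and $\bar F_s/\bar F_{s'}$ is non-increasing, wherever the denominators are positive.

To see (P4), note that $\mathbb P(S(N+t)=z\mid S(N)=s)$ equals $\binom t{z-s}$ times a function of $z$ and a function of $s$. Binomial coefficients are log-concave, so these laws increase with $s$ in the likelihood ratio order. That order implies the usual, hazard rate and reversed hazard rate orders [13, Theorem 1.C.1]. By (P1) these three orders carry over to $m_i(N+t)$.

## 3 The value of learning without experimenting

The myopic policy can fail to learn anything useful in a particular state, for instance when one project is far ahead. We show that it does well when the two leading projects are close, and that such states account for a fixed part of the value of learning.

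Fix $N\ge0$ and $t\ge1$, and write $\mu_s=m(N,s)$. For $s\le s'$ define

$$\ell(s,s')=\ell(s',s)=\int_0^1\bar F_s(x)F_{s'}(x)\,dx,\qquad \gamma_t(s)=\ell(s,s).$$

Thus $\ell(s,s')=\mathbb E(W-W')^+$ for independent $W\sim F_s$ and $W'\sim F_{s'}$. It is the gain from seeing $t$ more outcomes of both projects before choosing between them. By (P4),

$$\ell(s,s')\le \ell(r,r')\quad\text{whenever } s\le r\le r'\le s'.\tag{2}$$

We first note that observations have diminishing returns at a tie.

**Lemma 3.1.** *The ratio $\gamma_t(s)/t$ is non-increasing in $t$.*

**Proof.** Consider two projects with count $s$ and parameters $\theta,\theta'$. Let $D_t$ be the difference of their counts after $t$ more outcomes of each. By (P1),

$$\gamma_t(s)=\tfrac12\mathbb E|W-W'|=\tfrac12\,\mathbb E\big[(\theta-\theta')\operatorname{sgn}D_t\big].$$

Given the parameters, $D_t$ is a random walk that steps up with probability $a=\theta(1-\theta')$ and down with probability $b=\theta'(1-\theta)$. Reflecting paths gives $b\,\mathbb P(D_t=1)=a\,\mathbb P(D_t=-1)$. Therefore, still given the parameters,

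$$\mathbb E\operatorname{sgn}D_{t+1}-\mathbb E\operatorname{sgn}D_t=(a-b)\,\mathbb P(D_t=0).$$

Here $a-b=\theta-\theta'$, and

$$\mathbb P(D_t=0)=\frac1\pi\int_0^\pi\big(1-a-b+2\sqrt{ab}\cos\varphi\big)^t\,d\varphi .$$

The expression in brackets lies in $[0,1]$, since both $a+b$ and $1-a-b=\theta\theta'+(1-\theta)(1-\theta')$ are at least $2\sqrt{ab}$. Hence the increments of $\gamma_t(s)$ are non-increasing. The lemma follows because $\gamma_0(s)=0$. □

The next lemma bounds the myopic gain when the two leaders are close. Either the leading project is likely to fall by a noticeable amount, or it falls rarely but far. The myopic policy profits in both cases.

**Lemma 3.2.** *Condition on initial counts such that project 1 has the highest count $s$ and the second highest posterior mean is $\mu_s-\Delta$. Then the expected reward of the myopic policy at epoch $t$ is at least*

$$\mu_s+\frac13\Big(\frac{\gamma_t(s)}{8M^2}-\Delta\Big).$$

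*For arbitrary initial counts it is at least the highest initial posterior mean.*

**Proof.** Let $Y_t$ be the sum of the $M-1$ lowest posterior means at epoch $t$. The sum of all posterior means is a martingale, so the gain over the highest initial mean equals $\mathbb E(Y_0-Y_t)$. Only a leading project is selected, so each of the $M-1$ lowest order statistics is non-increasing in time. This proves the last statement.

Write $\mu=\mu_s$. Suppose that project 1 is selected while the best other mean is $b$, and that its own mean becomes $z$. Before this step $Y$ has decreased by at least $\mu-\Delta-b$. In this step it decreases by $(b-z)^+$. Hence at all later epochs

$$Y_0-Y_t\ge\mu-\Delta-z.\tag{3}$$

Let $k=\max\{1,\lfloor t/M\rfloor\}$, $W=m_1(N+k)$ and $\delta=\mathbb E(W-\mu)^+=\mathbb E(\mu-W)^+$. Since $k\le t\le2Mk$, Lemma 3.1 gives

$$\delta\ge\frac{\gamma_k(s)}2\ge\frac{\gamma_t(s)}{4M}.$$

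It therefore suffices to show that the gain is at least $\frac13\big(\frac\delta{2M}-\Delta\big)$. If $t<M$, then $k=1$ and the first selection alone gains $\mathbb E(\mu-\Delta-W)^+\ge(\delta-\Delta)^+$. So assume that $t\ge M$, in which case $t\ge Mk$.

Put $I_j=\min_{0\le n\le k}m_j(N+n)$. Choose $x\le\mu$ such that

$$\mathbb P(I_1<x)\le1-\tfrac1M\le\mathbb P(I_1\le x),$$

and let $y=\mu-x$. We construct a stopping time $\tau$ for project 1 such that its mean is at least $x$ before $\tau$, and

$$\mathbb E\big[\mu-m_1(N+\tau);\,\tau\le k\big]\ge\frac\delta{2M}.\tag{4}$$

If $y\ge\delta/M$, let $\tau$ be the first $n\ge0$ with $m_1(N+n)\le x$. The left side of (4) is then at least $y(1-1/M)\ge\delta/(2M)$.

If $y<\delta/M$, let $\tau$ be the first $n$ with $m_1(N+n)<x$. Then $q=\mathbb P(\tau\le k)\le1-1/M$. By optional stopping the left side of (4) equals

$$\mathbb E[(\mu-W)^+;\tau\le k]-\mathbb E[(W-\mu)^+;\tau\le k].$$

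On $\{\tau>k\}$ we have $W\ge x$, so the first term is at least $\delta-(1-q)y$. The event $\{\tau\le k\}$ is decreasing in the outcomes, so by (P3) the second term is at most $q\delta$. The difference is at least $(1-q)(\delta-y)\ge\delta/(2M)$. This proves (4).

Now consider the event that $I_j\le x$ for all $j\ne1$. It is independent of project 1, and by (P1) and (P2) its probability is at least $(1-1/M)^{M-1}>1/3$. Until project 1 has been selected $\tau$ times, its mean is at least $x$ and it wins ties. On our event each other project is therefore selected at most $k$ times in this period. If also $\tau\le k$, the period ends within $Mk$ epochs, and (3) applies with $z=m_1(N+\tau)$. (For $\tau=0$ this is trivial.) Taking expectations and using (4) and $Y_0-Y_t\ge0$ completes the proof. □

We turn to the value of learning itself. Let $\Psi$ be the distribution function of $S_i(N)$, and define a probability distribution on $\{0,\dots,N\}$ by

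$$\omega(s)=\Psi(s)^{M/2}-\Psi(s-1)^{M/2}.$$

These weights reduce the problem with $M$ projects to a problem about pairs.

**Lemma 3.3.** *We have*

$$v(N+t)-v(N)\le(M-1)\sum_{s,s'}\omega(s)\,\omega(s')\,\ell(s,s').$$

*Moreover, for any interval $D$, the two highest initial counts both lie in $D$ with probability at least $\omega(D)^2$.*

**Proof.** Write $S_i(N)=Q(U_i)$, where $Q$ is the quantile function of $\Psi$ and the $U_i$ are independent and uniform. Let $J$ maximize $U_i$, and put $W_i=m_i(N+t)$. Then $v(N)=\mathbb EW_J$, and so

$$v(N+t)-v(N)\le\mathbb E\sum_{j\ne J}(W_j-W_J)^+=\mathbb E\sum_{j\ne J}\ell\big(Q(U_j),Q(U_J)\big).$$

Given $U_J=u$, each other $U_j$ is uniform on $[0,u]$. By (2) the bound can only increase if we replace this law by the stochastically larger one with distribution function $(x/u)^{M/2}$. The pair $(U_j,U_J)$ is then distributed as the minimum and the maximum of two independent variables with distribution function $x^{M/2}$. This gives the first statement.

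Let $D$ correspond to the quantiles $(a,b]$. The probability in the second statement is $b^M-a^M-Ma^{M-1}(b-a)$. Subtracting $\omega(D)^2=(b^{M/2}-a^{M/2})^2$ leaves

$$2a^{M/2}\Big[b^{M/2}-a^{M/2}-\tfrac M2a^{M/2-1}(b-a)\Big],$$

which is non-negative by convexity. □

The sum in Lemma 3.3 contains distant pairs, for which Lemma 3.2 says nothing. For an arbitrary prior there is no common scale on which to measure distance. The next lemma lets $\ell$ define its own scale, and shows that the close pairs dominate the sum. We abbreviate $\gamma_t$ to $\gamma$.

**Lemma 3.4.** *The set $\{s:\gamma(s)>0\}$ can be partitioned into intervals $C$, with numbers $\beta_C>0$, such that*

1. *$\gamma(s)\ge\beta_C$ and $|\mu_s-\mu_{s'}|\le15\beta_C$ for all $s,s'\in C$;*
2. *$\sum_{s,s'}\omega(s)\omega(s')\ell(s,s')\le80\sum_C\beta_C\,\omega(C)^2$.*

**Proof.** By (2), counts with $\gamma(s)=0$ contribute nothing to the sum, and we discard them. For the remaining counts define

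$$\rho(s,s')=\frac{\ell(s,s')}{\sqrt{\gamma(s)\gamma(s')}}\le1 .$$

Let $s\le r\le s'$. By (P4), $\bar F_s/\bar F_r$ is non-increasing and $F_{s'}/F_r$ is non-decreasing. We apply Chebyshev's inequality for oppositely ordered functions with the measure $F_r\bar F_r\,dx$. The integrands of $\ell(s,s')$, $\ell(s,r)$ and $\ell(r,s')$ vanish where $F_r\bar F_r=0$, so the result is $\ell(s,s')\gamma(r)\le\ell(s,r)\ell(r,s')$. In other words,

$$\rho(s,s')\le\rho(s,r)\,\rho(r,s').\tag{5}$$

Let $r_1$ be the smallest remaining count, and let $r_{i+1}$ be the smallest remaining count $s>r_i$ with $\rho(r_i,s)<\frac12$. Let $C_i$ consist of the remaining counts in $[r_i,r_{i+1})$, where the last class extends to $N$. For $s\in C_i$ and $s'\in C_j$ with $j>i$, inequality (5) gives $\rho(s,s')\le2^{-(j-i-1)}$. Put $b_i=\sum_{s\in C_i}\omega(s)\sqrt{\gamma(s)}$. Using $2b_ib_j\le b_i^2+b_j^2$ we obtain

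$$\sum_{s,s'}\omega(s)\omega(s')\ell(s,s')\le\Big(1+2\sum_{d\ge1}2^{-(d-1)}\Big)\sum_ib_i^2=5\sum_ib_i^2 .\tag{6}$$

Fix a class $C$ with first element $r$ and last element $e$, and put $\beta=\beta_C=\ell(r,e)>0$. By (2), $\gamma(s)\ge\beta$ for all $r\le s\le e$. In particular, $C$ is an interval. For $s\in C$ we have

$$\tfrac12\sqrt{\gamma(r)\gamma(s)}\le\ell(r,s)\le\min\{\gamma(r),\gamma(s)\},$$

so $\gamma(r)$ and $\gamma(s)$ differ by a factor of at most 4. Taking $s=e$ gives $\gamma(r)\le4\beta$ and

$$\gamma(r)+\gamma(e)\le\tfrac52\sqrt{\gamma(r)\gamma(e)}\le5\beta.\tag{7}$$

Hence $\gamma(s)\le16\beta$ on $C$, and part 2 follows from (6).

It remains to bound $\mu_e-\mu_r=\int d(x)\,dx$, where $d=F_r-F_e\ge0$. Take $x_0$ with $d(x_0)>0$. At $x_0$ both $F_e/F_r$ and $\bar F_r/\bar F_e$ are at most $1-d(x_0)$. By (P4), the first bound persists to the left of $x_0$ and the second to the right. Splitting the integral for $\ell(r,e)$ at $x_0$ gives

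$$\beta\le(1-d(x_0))\big(\gamma(r)+\gamma(e)\big).$$

By (7), $1-d\ge\frac15$ everywhere. Since $1-d=\bar F_r+F_e$, we conclude that

$$\mu_e-\mu_r\le5\int d\,(1-d)\,dx=5\big(\gamma(r)+\gamma(e)-2\beta\big)\le15\beta .\qquad\square$$

We can now prove the first main theorem. It compares the myopic policy even with a decision maker who sees an outcome of every project at every epoch.

**Theorem 3.5.** *Let the parameters be independent with an arbitrary common prior on $[0,1]$. For all $N\ge0$ and $t\ge0$,*

$$\hat u_t-v(N)\ge(10M)^{-6}\,\big(v(N+t)-v(N)\big).$$

*Consequently $\hat R-\underline R\ge(10M)^{-6}(R-\underline R)$ for every $\lambda$. The same holds if the weights $(1-\lambda)\lambda^t$ are replaced by any probability distribution on the epochs.*

**Proof.** The case $t=0$ is trivial, so let $t\ge1$. Divide each class $C$ of Lemma 3.4 into at most $240M^2$ intervals $D$, on each of which $\mu_s$ varies by at most $\beta_C/(16M^2)$.

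Consider the event that the two highest initial counts lie in $D$ and that project 1 has the highest count. These events are disjoint for different $D$. By Lemma 3.3 and symmetry, each has probability at least $\omega(D)^2/M$. By Lemma 3.2 the myopic gain is at least $\beta_C/(48M^2)$ on such an event, and it is non-negative elsewhere. The Cauchy–Schwarz inequality now gives

$$\hat u_t-v(N)\ge\sum_C\frac{\beta_C}{48M^3}\sum_{D\subset C}\omega(D)^2\ge\frac1{11520\,M^5}\sum_C\beta_C\,\omega(C)^2 .$$

By Lemmas 3.3 and 3.4, $v(N+t)-v(N)\le80M\sum_C\beta_C\,\omega(C)^2$. The first statement follows, since $80\cdot11520<10^6$.

So far we have excluded priors concentrated on $\{0,1\}$. For these both sides vanish if $N\ge1$. If $N=0$ and the prior mean is $p$, then one myopic selection gains $p(1-p)$, while $\overline R-\underline R\le(M-1)p(1-p)$.

The remaining statements follow from (1) by summing over $t$. □

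Some symmetry between the projects is needed. Against a known project whose parameter exceeds the prior mean of the other one, the myopic policy with $N=0$ learns nothing.

The constant must also depend on $M$. Take $N=0$ and a small $\eta>0$. Give mass $\eta^3$ to the point 1, and divide the rest equally between $\frac12\pm\eta$. A newly tried project is kept forever if its successes always outnumber its failures, which has probability at least $\eta/2$. Hence the myopic policy tries at most $2/\eta$ projects on average, and $\hat R\le\frac12+\eta+2\eta^2$ for all $M$ and $\lambda$. On the other hand $\underline R\ge\frac12$, and $R$ is close to 1 for large $M$ and $\lambda$ sufficiently close to 1.

## 4 The exact share for large samples

We now fix $M$ and a smooth prior, and let $N$ grow large. Independence of the parameters is no longer needed. Throughout this section we make the following assumptions.

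**(A1)** The vector $\theta$ has a continuous density $f$ on $[0,1]^M$.

**(A2)** The myopic policy uses estimates $m(n,s)$ with $|m(n,s)-s/n|\le C/n$ for some constant $C$.

**(A3)** $N\to\infty$ and $N(1-\lambda)\to c\in[0,\infty)$.

Sample means satisfy (A2), and so do the posterior means of a Beta prior. In particular (A1) and (A2) cover the Bayesian myopic policy for a common Beta prior with parameters at least 1, which includes the uniform prior used in [5].

Let $f_{ij}(p)$ be obtained from $f$ by setting $\theta_i=\theta_j=p$ and integrating the other coordinates over $[0,p]$. Define

$$\sigma_p^2=p(1-p),\qquad\kappa=\sum_{i<j}\int_0^1\sigma_p^2\,f_{ij}(p)\,dp .$$

We assume that $\kappa>0$, which is automatic for independent parameters with a common density. Let $T$ be exponentially distributed with mean $1/c$, with $T=\infty$ if $c=0$. Finally, put $w(\tau)=\tau/(1+\tau)$ and $w(\infty)=1$.

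The first step replaces the sequential problem by a single choice. Suppose that project $i$ has an index $x_i(n)$ after $n$ further selections, determined by its own data. Consider the policy that selects the highest index, with ties going to the lowest number. The following representation is known for the Gittins index from the work of Whittle [16] and Weber [15]. Running minima of sample means also appear in [3, 11].

**Lemma 4.1.** *Let $H_1,\dots,H_M$ be independent of each other and of the projects, with $\mathbb P(H_i\ge n)=\lambda^n$ for $n\ge0$. Give project $i$ the score $\xi_i=\min_{0\le n\le H_i}x_i(n)$, and let $J$ be the lowest number with the highest score. Then, given all parameters and outcomes,*

$$(1-\lambda)\sum_t\lambda^t\,\mathbb 1_{\{A_t=j\}}=\mathbb P(J=j).$$

*In particular, the normalized reward of the policy is $\mathbb E\,\theta_J$.*

**Proof.** Let $(i,n)$ denote the selection of project $i$ at index $x_i(n)$, and put $I_i(n)=\min_{r\le n}x_i(r)$. Order the pairs by decreasing $I_i(n)$, then by increasing $i$, and then by increasing $n$.

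Suppose that $(i,n)$ precedes $(j,n')$ with $i\ne j$, and choose $r\le n'$ with $x_j(r)=I_j(n')$. Until $(i,n)$ has been carried out, the index of project $i$ is at least $x_j(r)$, and in case of equality $i<j$. So neither $(j,r)$ nor $(j,n')$ can be carried out first. The policy therefore follows our order.

It follows that $(j,n)$ takes place at epoch $n+\sum_{i\ne j}\tau_i$, where $\tau_i\le\infty$ is the number of pairs of project $i$ that precede it. Now $(1-\lambda)\lambda^n=\mathbb P(H_j=n)$, and $\lambda^{\tau_i}$ is the probability that $(j,n)$ precedes $(i,H_i)$. Summing over $n$ proves the lemma. □

The loss from a single choice is determined by the second moments of the errors in the scores.

**Lemma 4.2.** *Let the scores $\xi_i$ be independent given $\theta$, with the law of $\xi_i$ depending only on $\theta_i$ and $N$. Suppose that $\mathbb E_\theta|\xi_i-\theta_i|^4=O(N^{-2})$ uniformly in $\theta$. Suppose also that $\sqrt N(\xi_i-\theta_i)$ converges in distribution to $\varepsilon_i(p)$ whenever $\theta_i\to p\in(0,1)$. If $J$ has the highest score, then*

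$$N\big(\overline R-\mathbb E\,\theta_J\big)\to\frac12\sum_{i<j}\int_0^1\mathbb E\big(\varepsilon_i(p)-\varepsilon_j(p)\big)^2f_{ij}(p)\,dp ,$$

*where the $\varepsilon_i(p)$ are independent.*

**Proof.** Split the loss according to the best project $i$ and the chosen project $j\ne i$. Substitute $\theta_i=p$ and $\theta_j=p-d/\sqrt N$. After multiplication by $N$, this part of the loss is the integral of $d\,\mathbb P_\theta(J=j)f(\theta)$ over $0<d<p\sqrt N$, over $p$, and over the other coordinates in $[0,p)$.

By the moment bound, the integrand is at most a constant times $\min\{d,d^{-3}\}$. A project with a fixed parameter below $p$ is chosen with vanishing probability. Hence $\mathbb P_\theta(J=j)\to\mathbb P(\varepsilon_j(p)-\varepsilon_i(p)>d)$ almost everywhere. By dominated convergence this part tends to

$$\frac12\int_0^1\mathbb E\big[\big((\varepsilon_j(p)-\varepsilon_i(p))^+\big)^2\big]f_{ij}(p)\,dp .$$

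Adding the parts $(i,j)$ and $(j,i)$ gives the result. □

We next identify the errors of the myopic policy. The part of the estimation error that would disappear within the horizon is replaced by minus its absolute value.

**Lemma 4.3.** *The scores of the myopic policy satisfy the conditions of Lemma 4.2, with*

$$\varepsilon_i(p)\overset{d}{=}\sigma_p\Big(\sqrt{1-w(T)}\,Z-\sqrt{w(T)}\,|Z'|\Big),$$

*where $Z$ and $Z'$ are standard normal and $Z,Z',T$ are independent.*

**Proof.** Given $\theta_i$, the sample means form a reverse martingale. Doob's inequality and (A2) give

$$\mathbb E_\theta\sup_{n\ge n_0}|m_i(n)-\theta_i|^4=O(n_0^{-2})\tag{8}$$

uniformly in $\theta$. With $n_0=N$ this is the moment condition.

By the invariance principle, $\sqrt N\big(m_i(\lfloor rN\rfloor)-\theta_i\big)$ converges on every interval $1\le r\le L$ to $\sigma_p/r$ times a standard Brownian motion at time $r$. By time inversion the limit equals $\sigma_pB(1/r)$, where $B$ is again a standard Brownian motion. Furthermore, $H_i/N$ converges in distribution to $T$. By (8) with $n_0=LN$, the range $r>L$ is negligible as $L\to\infty$. Therefore

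$$\sqrt N(\xi_i-\theta_i)\Rightarrow\sigma_p\min_{1/(1+T)\le x\le1}B(x).$$

The interval starts at $1-w(T)$ and has length $w(T)$. The reflection principle gives the stated law. □

To determine the share we also need a bound for arbitrary policies. We use the familiar fact that two symmetric hypotheses are equally hard to distinguish under every allocation; see for instance [1].

**Lemma 4.4.** *If $t/N\to\tau<\infty$, then every sequence of policies satisfies*

$$\liminf N\big(\overline R-u_t^\pi\big)\ge\frac{2\kappa}{2+\tau}.$$

**Proof.** Fix $i<j$. Let $\theta_i=p$ and $\theta_j=p-d/\sqrt N$ be the two highest parameters, and let $\theta'$ be obtained by exchanging them. Append extra outcomes of project $i$ to the data at epoch $t$, so that exactly $2N+t$ outcomes come from projects $i$ and $j$. Let $\Lambda$ be the log-likelihood ratio of $\theta$ against $\theta'$ for these data.

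Only those $2N+t$ outcomes contribute to $\Lambda$. Each contribution is $O(N^{-1/2})$. Under $\theta$ it has conditional mean $(1+o(1))\,d^2/(2\sigma_p^2N)$ and conditional variance $(1+o(1))\,d^2/(\sigma_p^2N)$, whichever of the two projects is selected. By the martingale central limit theorem, $\Lambda$ is asymptotically normal with mean $a^2/2$ and variance $a^2$, where $a=d\sqrt{2+\tau}/\sigma_p$. Hence

$$\mathbb P_\theta(A_t\ne i)+\mathbb P_{\theta'}(A_t\ne j)\ge\mathbb E_\theta\min\{1,e^{-\Lambda}\}\to2\,\mathbb P(Z>a/2).$$

Either error costs at least $d/\sqrt N$, and $f(\theta)$ and $f(\theta')$ have the same limit. The integral of $2d\,\mathbb P(Z>a/2)$ over $d>0$ equals $2\sigma_p^2/(2+\tau)$. The substitution of Lemma 4.2 and Fatou's lemma complete the proof. □

Define

$$g(c)=\frac2\pi\Big(\mathbb E\sqrt{w(T)}\Big)^2,\qquad h(c)=\mathbb E\,w(T/2).$$

The second main theorem places the myopic and the optimal policy between the two extremes. Its first part is a standard large-sample computation that fixes the unit.

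**Theorem 4.5.** *Assume (A1)–(A3) and $\kappa>0$. Then $N(\overline R-\underline R)\to\kappa$, and*

$$\frac{\hat R-\underline R}{\overline R-\underline R}\to g(c),\qquad\limsup\frac{R-\underline R}{\overline R-\underline R}\le h(c).$$

*The myopic share of the value of learning satisfies*

$$\liminf\frac{\hat R-\underline R}{R-\underline R}\ge\frac{g(c)}{h(c)}\ge\frac2\pi ,$$

*and for $c=0$ it converges to $2/\pi$.*

**Proof.** Lemma 4.2 with the scores $S_i(N)/N$ gives $\limsup N(\overline R-\underline R)\le\kappa$. Lemma 4.4 with $\tau=0$ gives the opposite inequality.

The variable in Lemma 4.3 has second moment $\sigma_p^2$ and mean $-\sigma_p\sqrt{2/\pi}\;\mathbb E\sqrt{w(T)}$. Its variance is therefore $\sigma_p^2(1-g(c))$. Lemmas 4.1 and 4.2 yield

$$N(\overline R-\hat R)\to\kappa\,(1-g(c)).$$

Next, $R^\pi=\mathbb E\,u_H^\pi$ for an independent epoch $H$ with $\mathbb P(H\ge n)=\lambda^n$. For $c>0$ we may couple these epochs so that $H/N\to T$ almost surely. Lemma 4.4 and Fatou's lemma give

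$$\liminf N(\overline R-R)\ge\kappa\,\mathbb E\frac2{2+T}=\kappa\,(1-h(c)).$$

For $c=0$ this inequality is trivial.

Let $T'$ be an independent copy of $T$. Then $\min\{T,T'\}$ has the law of $T/2$. Since $w$ is increasing,

$$\Big(\mathbb E\sqrt{w(T)}\Big)^2=\mathbb E\sqrt{w(T)\,w(T')}\ge\mathbb E\,w\big(\min\{T,T'\}\big)=h(c).$$

Hence $g(c)/h(c)\ge2/\pi$.

Finally let $c=0$, so that $g(c)=2/\pi$. It remains to show that $N(\overline R-R)\to0$. Fix an integer $L\ge2$, and give a project with $n$ outcomes in total the index

$$\frac{S_i(n)}n+\frac L{\sqrt N}\,\mathbb 1_{\{n<LN\}} .$$

As in Lemma 4.3, the scores of this policy satisfy the conditions of Lemma 4.2, with

$$\varepsilon_i(p)\overset d=\min\Big\{L+\sigma_p\min_{[1/L,1]}B,\ \ \sigma_p\min_{[0,1/L]}B\Big\}.$$

This variable is bounded in absolute value by $\max_{[0,1]}|B|$ and tends to zero as $L\to\infty$. So the limit in Lemma 4.2 can be made arbitrarily small. □

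For two projects and a long horizon the same calculation gives a statement about fixed parameters.

**Corollary 4.6.** *Let $M=2$ and $c=0$. Let $\theta_1=p+d/\sqrt N$ and $\theta_2=p$, with $d>0$ and $0<p<1$. Let $q$ be the limiting probability that the initial sample ranks the projects wrongly. Then the expected discounted fraction of epochs that the myopic policy spends on the inferior project tends to $2q^2$.*

**Proof.** Put $a=d/\sigma_p$, and let $Z_1,Z_2$ be independent and standard normal. Then $q=\mathbb P(Z_1-Z_2>a)$. By Lemmas 4.1 and 4.3 the fraction tends to

$$\mathbb P(|Z_1|-|Z_2|>a)=2\,\mathbb P(Z_1-Z_2>a,\ Z_1+Z_2>a)=2q^2,$$

because $Z_1-Z_2$ and $Z_1+Z_2$ are independent. □

Bhulai and Koole [5, Lemmas 3.1 and 3.2] show that information about a project never harms the optimal decision maker. It can harm the myopic one, even on average over the prior.

**Corollary 4.7.** *Let $M=2$ and $c=0$. Suppose that project 2 starts with $N$ outcomes and project 1 with $\nu N$, where $\nu$ is a positive integer. Let $\nu=\infty$ mean that $\theta_1$ is revealed. Then*

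$$N(\overline R-\hat R)\to\kappa\Big(\frac12+\frac1{2\nu}-\frac2{\pi\sqrt\nu}\Big).$$

*In particular, revealing $\theta_1$ multiplies the limiting loss for $\nu=1$ by $\pi/(2\pi-4)\approx1.38$.*

**Proof.** Apply Lemma 4.3 to each project with its own sample size. The limiting errors are $-\sigma_p|Z_1|/\sqrt\nu$ and $-\sigma_p|Z_2|$, and a revealed project has error zero. Lemmas 4.1 and 4.2 give the formula. □

## 5 Numerical results

The limits in Theorem 4.5 can be expressed in modified Bessel functions and the exponential integral:

$$g(c)=\frac{c^2e^c}{2\pi}\Big(K_1(c/2)-K_0(c/2)\Big)^2,\qquad h(c)=1-2c\,e^{2c}E_1(2c).$$

The first formula follows from the substitution $T=(\cosh y-1)/2$. The table gives rounded values. They depend neither on the prior nor on $M$.

| $c=\lim N(1-\lambda)$ | myopic policy, $g(c)$ | bound for any policy, $h(c)$ | guaranteed share, $g(c)/h(c)$ |
|---|---|---|---|
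| 0 | 0.637 | 1 | 0.64 |
| 0.1 | 0.496 | 0.701 | 0.71 |
| 1 | 0.232 | 0.277 | 0.84 |
| 5 | 0.079 | 0.084 | 0.93 |
| 10 | 0.044 | 0.046 | 0.96 |

For independent uniform priors, $\kappa=(M-1)/(2M+2)$. With two projects, a decision maker who stops learning loses about $1/(6N)$ per epoch. For a very long horizon, myopic play reduces this to about $0.061/N$. This has the same effect as enlarging the initial sample by the factor $\pi/(\pi-2)\approx2.75$.

When the effective horizon equals the size of the initial sample, deliberate experiments account asymptotically for at most about one sixth of the value of learning. Theorem 4.5 does not cover $N(1-\lambda)\to\infty$ or priors without a continuous density. In those cases we have only the guarantee of Theorem 3.5 for a common prior, whose best constant we have not determined.
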